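# BLOCK SUBSPACE PURSUIT UNDER A PROJECTED RESTRICTED ISOMETRY PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract–** Block Subspace Pursuit (BSP) is known to recover every block $K$-sparse signal when the block restricted isometry constant satisfies $\delta_{3K}<0.1672$. For blocks of length one, the best published bound that we know is $0.4859$. We prove recovery under a weaker kind of hypothesis. It suffices that, once any $K$ blocks have been projected out, any $2K$ other blocks form a restricted isometry with constant below $\vartheta_*=0.552\ldots$. Recovery then takes $O(K)$ iterations in the noiseless case and is stable under noise. In particular, $\delta_{3K}<\vartheta_*$ is sufficient. The theorem also covers subgaussian matrices with an arbitrary common mean, whose ordinary isometry constants can be arbitrarily close to one. It extends to every family of supports with a weak exchange property. Over this class of families, with arbitrary tie-breaking, $\vartheta_*$ is the best possible constant.

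**Keywords–** Subspace pursuit, block sparsity, projected RIP, structured sparsity, biased measurements

## 1. INTRODUCTION

Compressed sensing asks for a sparse vector $\mathbf x\in\mathbb R^N$ to be found from measurements $\mathbf y=\mathbf D\mathbf x$, where $\mathbf D$ has $L<N$ rows. Subspace Pursuit (SP), due to Dai and Milenkovic [1], keeps a candidate support of size $K$ and alternately enlarges and prunes it. They proved exact recovery under the Restricted Isometry Property (RIP) with $\delta_{3K}<0.165$. Convergence was later obtained for $\delta_{3K}<0.325$ by Lee, Bresler and Junge [2], and for $\delta_{3K}<0.4859$ by Song, Xia and Liu [3].

When the nonzero entries fill a few blocks, the corresponding hypothesis is the block RIP of Eldar and Mishali [4]. Kamali, Aghabozorgi Sahaf, Doost Hooseini and Tadaion [5] introduced Block SP (BSP) and proved exact recovery when the block constant satisfies $\delta_{3K}<0.1672$. He, Liu and Liu [6] quote $0.4859$ for SP and $0.1672$ for BSP, and they analyze a related algorithm for $\delta_{2K}$ up to about $0.1188$. For general families of supports, Baraniuk et al. [7] analyzed a model-based CoSaMP with constant $0.1$ on unions of four supports.

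All these conditions bound $\mathbf D$ from above on all sparse vectors of the relevant order. This excludes simple matrices, such as a large random matrix of zeros and ones, whose mean creates one very large singular value. Convex programs have been analyzed for such matrices when the signal is nonnegative or binary [8], [9].

We show that BSP needs bounds only on the part of $\mathbf D$ that remains after a candidate support has been projected out. A projected RIP of this kind was introduced by Herzet, Soussen, Idier and Gribonval [10] to study orthogonal matching pursuit and orthogonal least squares. Our results are the following.

- The unmodified BSP algorithm succeeds when the projected constant is below $\vartheta_*=0.552\ldots$ (Theorem 1). The ordinary block RIP implies the projected one with the same constant, so this improves the conditions of [5] and [3].
- The same holds for the natural version of BSP on any support family with a weak exchange property. Over this class, $\vartheta_*$ is optimal when ties may be broken arbitrarily (Theorem 5).
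- With high probability, $O(Kd+K\ln(eM/K))$ subgaussian measurements suffice for $M\ge3K$ blocks of length $d$, whatever the common mean of the entries (Theorem 6). The proof relies on $\vartheta_*>1/2$.

For plain block sparsity we do not determine the best projected constant. We show that it lies between $\vartheta_*$ and $2-\sqrt2=0.585\ldots$.

Section 2 contains the definitions and four lemmas, and Section 3 recalls the algorithm. The recovery theorem is proved in Section 4. Section 5 treats sharpness and random matrices, and Section 6 concludes.

## 2. BLOCK SPARSITY AND PROJECTED BLOCK RIP

### a) Block sparsity

A vector in $\mathbb R^N$, $N=Md$, is divided into $M$ blocks $\mathbf x[1],\dots,\mathbf x[M]$ of length $d$. Supports are sets of block indices, and a vector is block $K$-sparse if its support has at most $K$ elements. For such a set $I$, we write $\mathbf x_I$ and $\mathbf D_I$ for the corresponding subvector and column submatrix. Subvectors are padded with zeros when necessary. The orthogonal projector onto $\operatorname{span}(\mathbf D_I)^\perp$ is $\mathbf P_I^\perp$. All norms are Euclidean.

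**Definition 1. (Admissible family)** A nonempty family $\mathcal F$ of subsets of $\{1,\dots,M\}$ is *admissible* if, for all $S,\Delta,T\in\mathcal F$, there is $W\in\mathcal F$ with
$$T\cap(S\cup\Delta)\subseteq W\subseteq S\cup\Delta. \tag{1}$$

The setting of [5] is the family $\mathcal F_K$ of all $K$-element sets, which is admissible. The bases of any matroid also form an admissible family. So does any family closed under taking subsets, such as the subsets of unions of $K$ clusters that may overlap or have unknown positions.

### b) Projected block RIP (PBRIP)

The block RIP constant $\delta_{3K}$, written $\delta_{3dK}$ in [5], is the least $\delta$ such that
$$(1-\delta)\|\mathbf v\|^2\le\|\mathbf D\mathbf v\|^2\le(1+\delta)\|\mathbf v\|^2 \tag{2}$$
for all block $3K$-sparse $\mathbf v$.

**Definition 2. (PBRIP)** The matrix $\mathbf D$ has the PBRIP on $\mathcal F$ with constant $\vartheta\in[0,1)$ if $\mathbf D_W$ has full column rank for every $W\in\mathcal F$ and, for some scale $c>0$,
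$$(1-\vartheta)\|\mathbf v\|^2\le c\,\|\mathbf P_W^\perp\mathbf D\mathbf v\|^2\le(1+\vartheta)\|\mathbf v\|^2. \tag{3}$$
Inequality (3) is required for every union $\Lambda$ of at most three members of $\mathcal F$, every member $W\subseteq\Lambda$, and every $\mathbf v$ supported in $\Lambda\setminus W$.

For $\mathcal F_K$, this means that $W$ is any set of $K$ blocks and $\mathbf v$ occupies at most $2K$ other blocks.

**Lemma 1. (Relation to the block RIP)**

(a) If (2) holds with $\delta<1$ on all unions of three members of $\mathcal F$, then the PBRIP holds with $\vartheta=\delta$ and $c=1$.

(b) Under the PBRIP, $\mathbf D_\Lambda$ has full column rank for every union $\Lambda$ of at most three members. If $\mathcal F=\mathcal F_K$ and $M\ge2K$, then also $c\|\mathbf D\mathbf v\|^2\ge\frac{1-\vartheta}{2}\|\mathbf v\|^2$ for all block $2K$-sparse $\mathbf v$.

**Proof:** See Appendix A.

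**Lemma 2. (Two standard spectral inequalities)** If $\boldsymbol\Gamma$ is symmetric with eigenvalues in $[1/\kappa,1]$, then
$$\|\boldsymbol\Gamma\mathbf v\|^2\le\langle\mathbf v,\boldsymbol\Gamma\mathbf v\rangle, \tag{4}$$
$$\kappa\|\boldsymbol\Gamma\mathbf v\|^2+\|\mathbf v\|^2\le(\kappa+1)\langle\mathbf v,\boldsymbol\Gamma\mathbf v\rangle. \tag{5}$$

**Proof:** See Appendix B.

The threshold is defined by two matrices of order two.

**Definition 3. (Critical constant)** Let $\kappa\ge1$. A real triple $(p,g,q)$ is *feasible for $\kappa$* if, with $\Phi=(\kappa+2)p-\kappa p^2-1$, both
$$\mathbf Q_1=\begin{bmatrix}p(1-p)&p(1-g)\\ p(1-g)&q\end{bmatrix},\qquad
\mathbf Q_2=\begin{bmatrix}\Phi-1+\kappa q&\Phi-g\\ \Phi-g&\Phi-2g^2-q\end{bmatrix}$$
are positive semidefinite. Let $\kappa_*$ be the infimum of those $\kappa$ that have a feasible triple, and put
$$\vartheta_*=\frac{\kappa_*-1}{\kappa_*+1}.$$

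**Lemma 3. (Value of the critical constant)** The infimum is attained and $3.47<\kappa_*\le3.474$. Hence
$$0.5525<\vartheta_*<0.553 .$$
Every triple feasible for $\kappa_*$ satisfies $0.47<p<0.5$ and $0.32<g<0.36$, and it makes both $\mathbf Q_1$ and $\mathbf Q_2$ singular.

**Proof:** See Appendix C.

The last lemma is needed only for the counterexamples.

**Lemma 4. (Rank-one Gram matrices)** Let $d=1$, $q>0$, $\mathbf D^T\mathbf D=(\mathbf I+\mathbf n\mathbf n^T/q)^{-1}$ and $\mathbf y=\mathbf D\mathbf x$. For a set $W$ with complement $W^c$, let $\tau=\tau_W$ be the unique solution of
$$\langle\mathbf n_{W^c},(\mathbf x-\tau\mathbf n)_{W^c}\rangle=\tau q .$$
Then
$$\mathbf D_W^\dagger\mathbf y=(\mathbf x-\tau\mathbf n)_W,\qquad \mathbf D^T\mathbf P_W^\perp\mathbf y=(\mathbf x-\tau\mathbf n)_{W^c},\qquad \|\mathbf P_W^\perp\mathbf y\|^2=\|(\mathbf x-\tau\mathbf n)_{W^c}\|^2+\tau^2q .$$
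The eigenvalues of $\mathbf D_{W^c}^T\mathbf P_W^\perp\mathbf D_{W^c}$ lie in $[(1+\|\mathbf n_{W^c}\|^2/q)^{-1},1]$.

**Proof:** See Appendix D.

## 3. THE BSP ALGORITHM

For $\mathcal F=\mathcal F_K$, each maximization below selects the $K$ blocks of largest norm, and Algorithm 1 is exactly the BSP algorithm of [5]. For other families, sorting is replaced by a best approximation within the family, as in [7]. The cost of that step depends on the family.

**Algorithm 1. BSP on a family $\mathcal F$**

Input: $\mathbf D$, $\mathbf y$, $\mathcal F$.

Initialize: choose $T^0\in\mathcal F$ maximizing $\|(\mathbf D^T\mathbf y)_{T^0}\|$, and put $\mathbf y_r^0=\mathbf P_{T^0}^\perp\mathbf y$.

Iteration $l=1,2,\dots$:

1) Choose $\Delta\in\mathcal F$ maximizing $\|(\mathbf D^T\mathbf y_r^{l-1})_\Delta\|$.
2) Put $U=T^{l-1}\cup\Delta$ and $\mathbf z=\mathbf D_U^\dagger\mathbf y$.
3) Among the members of $\mathcal F$ contained in $U$, choose $T^l$ maximizing $\|\mathbf z_{T^l}\|$.
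4) Put $\mathbf y_r^l=\mathbf P_{T^l}^\perp\mathbf y$.
5) If $\|\mathbf y_r^l\|\ge\|\mathbf y_r^{l-1}\|$, stop.

Output: $\hat{\mathbf x}=\mathbf D_{T^{l-1}}^\dagger\mathbf y$, padded with zeros.

## 4. ANALYSIS OF BSP USING PROJECTED BLOCK RIP

**Theorem 1.** Let $\mathcal F$ be admissible, and let $\mathbf D$ have the PBRIP on $\mathcal F$ with
$$\vartheta<\vartheta_*=0.552\ldots$$
Let $\mathbf x$ be supported in some $T\in\mathcal F$, and let $\mathbf y=\mathbf D\mathbf x+\mathbf w$. There are $\eta\in(0,1)$ and $C<\infty$, depending only on $\vartheta$, such that the following hold however ties are broken.

(i) Every iteration satisfies $\|\mathbf y_r^l\|^2\le(1-\eta)\|\mathbf y_r^{l-1}\|^2+C\|\mathbf w\|^2$.

(ii) If $\mathbf w=0$ and $\mathbf x$ has $k$ nonzero blocks, then BSP returns $\hat{\mathbf x}=\mathbf x$ after at most $Ck+1$ iterations.

(iii) For every $\mathbf w$, BSP stops and $\|\mathbf D(\hat{\mathbf x}-\mathbf x)\|\le C\|\mathbf w\|$. If $\mathcal F=\mathcal F_K$ and $M\ge2K$, then $\|\hat{\mathbf x}-\mathbf x\|\le C\sqrt c\,\|\mathbf w\|$.

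In particular, by Lemma 1(a), BSP recovers every block $K$-sparse signal from $\mathbf y=\mathbf D\mathbf x$ when $\delta_{3K}<\vartheta_*$.

As in [1] and [5], we treat the merging step, then the pruning step, and then the decrease of the residual. The difference is that we keep the inner products linking the two steps. The worst case then becomes a small semidefinite feasibility problem, an idea familiar from the performance estimation method of Drori and Teboulle [11]. The constants $\eta$ and $C$ come from a compactness argument and are not computed.

**Notation for one iteration.** Multiplying $\mathbf D$, $\mathbf y$ and $\mathbf w$ by $\sqrt{c/(1+\vartheta)}$ changes neither the selected sets nor the output, so we assume this has been done. Put $\kappa=(1+\vartheta)/(1-\vartheta)<\kappa_*$. Write
$$S=T^{l-1},\qquad S^+=T^l,\qquad \Lambda=T\cup U .$$
For each member $W\subseteq\Lambda$, the matrix
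$$\boldsymbol\Gamma_W=\mathbf D_{\Lambda\setminus W}^T\mathbf P_W^\perp\mathbf D_{\Lambda\setminus W}$$
has its eigenvalues in $[1/\kappa,1]$. Define
$$\tilde{\mathbf x}=\mathbf D_\Lambda^\dagger\mathbf y,\qquad \xi=\|\tilde{\mathbf x}_{\Lambda\setminus T}\|,\qquad f(W)=\|\mathbf P_W^\perp\mathbf D\tilde{\mathbf x}\|^2\quad(W\subseteq\Lambda).$$
Without noise, $\tilde{\mathbf x}=\mathbf x$ and $\xi=0$. In general,
$$\|\mathbf P_W^\perp\mathbf y\|^2=f(W)+\|\mathbf P_\Lambda^\perp\mathbf w\|^2,\qquad \xi^2\le\kappa f(T)\le\kappa\|\mathbf w\|^2. \tag{6}$$

Divide $\Lambda\setminus S$ into the missed, the correctly added and the wrongly added blocks:
$$A=T\setminus U,\qquad B=(T\cap U)\setminus S,\qquad E=U\setminus(S\cup T).$$
Put
$$\mathbf h=\mathbf D_\Lambda^T\mathbf P_S^\perp\mathbf y,\qquad \mathbf h'=\mathbf D_\Lambda^T\mathbf P_U^\perp\mathbf y,\qquad \mathbf e=\tilde{\mathbf x}-\mathbf z .$$
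Then $\mathbf h_S=0$, $\mathbf h'_U=0$, $\mathbf e_A=\tilde{\mathbf x}_A$ and $\mathbf D\mathbf e=\mathbf P_U^\perp\mathbf D\tilde{\mathbf x}$. Consequently,
$$\boldsymbol\Gamma_S\tilde{\mathbf x}_{\Lambda\setminus S}=\mathbf h_{\Lambda\setminus S},\qquad \boldsymbol\Gamma_W\mathbf e_{\Lambda\setminus W}=\mathbf h'_{\Lambda\setminus W}\quad\text{for every member }W\subseteq U. \tag{7}$$
Finally, let $a=\|\tilde{\mathbf x}_A\|$ and $\mathbf u=\tilde{\mathbf x}_A/a$, with $\mathbf u=0$ if $a=0$. Define the scalars
$$F=f(S),\qquad p=\langle\mathbf u,\mathbf h'_A\rangle,\qquad g=\langle\mathbf u,\mathbf h_A\rangle,\qquad q=F-2g^2-\|\mathbf h_B\|^2 .$$
They satisfy
$$F=\langle\tilde{\mathbf x},\mathbf h\rangle,\qquad f(U)=\langle\mathbf e,\mathbf h'\rangle=\langle\tilde{\mathbf x},\mathbf h'\rangle=ap. \tag{8}$$

**Theorem 2. (Merging)** For some $\varepsilon$ with $|\varepsilon|\le\xi\sqrt F$,
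$$\begin{bmatrix}p(a-p)&p(a-g)\\ p(a-g)&q\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}F-a^2+\kappa q&F-ag-\varepsilon\\ F-ag-\varepsilon&F-2g^2-q\end{bmatrix}\succeq0. \tag{9}$$

**Proof:** Step 1 gives $\|\mathbf h_\Delta\|\ge\|\mathbf h_T\|$. Since $\mathbf h_S=0$, $\Delta\setminus S=B\cup E$ and $T\setminus S=A\cup B$, we obtain
$$\|\mathbf h_E\|\ge\|\mathbf h_A\|\ge|g|. \tag{10}$$

For real $s,t$, apply (4) to $\boldsymbol\Gamma_S$ and $(s\mathbf e-t\tilde{\mathbf x})_{\Lambda\setminus S}$. By (7), (8) and (10),
$$s^2ap-2st\,ap+t^2F\ \ge\ \|s\mathbf h'-t\mathbf h\|^2\ \ge\ (sp-tg)^2+t^2\big(\|\mathbf h_B\|^2+g^2\big).$$
This rearranges to $s^2p(a-p)-2st\,p(a-g)+t^2q\ge0$, which is the first assertion.

Next, (10) gives $\|\mathbf h\|^2\ge F-q$. Applying (5) to $\boldsymbol\Gamma_S$ and $\tilde{\mathbf x}_{\Lambda\setminus S}$ therefore yields
$$\|\tilde{\mathbf x}_B\|^2\le(\kappa+1)F-\kappa(F-q)-a^2=F-a^2+\kappa q .$$
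Put $\varepsilon=\langle\tilde{\mathbf x}_E,\mathbf h_E\rangle$. By (4), $\|\mathbf h\|^2\le F$, so $|\varepsilon|\le\xi\sqrt F$. Moreover,
$$\langle\tilde{\mathbf x}_B,\mathbf h_B\rangle=F-ag-\varepsilon,\qquad \|\mathbf h_B\|^2=F-2g^2-q .$$
The second matrix in (9) is thus the Gram matrix of $\tilde{\mathbf x}_B$ and $\mathbf h_B$, with a nonnegative number added to its first diagonal entry. ∎

**Theorem 3. (Pruning)** Let $\Phi(a,p)=(\kappa+2)ap-\kappa p^2-a^2$. Then $0\le\Phi(a,p)\le(\kappa+2)F$ and
$$\sqrt{f(S^+)}\le\sqrt{\Phi(a,p)}+\xi. \tag{11}$$

**Proof:** Take $W$ as in (1) and put $J=U\setminus W$. Then $J\cap T=\varnothing$ and $\Lambda\setminus W=A\cup J$. Apply (5) to $\boldsymbol\Gamma_W$ and $\mathbf e_{A\cup J}$. Using (7), (8) and $\|\mathbf h'\|\ge|p|$, we get
$$\kappa p^2+a^2+\|\mathbf e_J\|^2\le(\kappa+1)ap,$$
that is,
$$f(U)+\|\mathbf e_J\|^2\le\Phi(a,p). \tag{12}$$
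In particular $\Phi(a,p)\ge0$. The upper bound follows from $ap=f(U)\le F$.

The set $W$ competes in step 3, so
$$\|\mathbf z_{U\setminus S^+}\|\le\|\mathbf z_J\|\le\|\mathbf e_J\|+\xi .$$
In the decomposition $\mathbf P_{S^+}^\perp\mathbf D\tilde{\mathbf x}=\mathbf D\mathbf e+\mathbf P_{S^+}^\perp\mathbf D\mathbf z$, the second term lies in $\operatorname{span}(\mathbf D_U)$ and the first is orthogonal to that space. Since $\boldsymbol\Gamma_{S^+}\preceq\mathbf I$,
$$f(S^+)\le f(U)+\|\mathbf z_{U\setminus S^+}\|^2\le f(U)+(\|\mathbf e_J\|+\xi)^2 .$$
Now (12) and the triangle inequality in $\mathbb R^2$ give (11). ∎

**Theorem 4. (Contraction)** There are $\eta\in(0,1)$ and $C_0$, depending only on $\kappa<\kappa_*$, such that
$$f(S^+)\le(1-\eta)f(S)+C_0\xi^2 .$$

**Proof:** We claim that there is $\eta\in(0,1)$, depending only on $\kappa$, such that $F>0$ and $\xi^2\le\eta F$ imply $f(S^+)\le(1-\eta)F$.

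Suppose not. Then for every $n\ge2$ there is an instance, with the same $\kappa$ but any dimensions and family, in which after rescaling $\mathbf y$
$$F=1,\qquad \xi^2\le1/n,\qquad f(S^+)>1-1/n .$$
The associated scalars are bounded. Indeed $a^2\le\kappa F=\kappa$, and (9) gives $0\le p\le a$, $q\ge0$ and $2g^2+q\le1$. Pass to a convergent subsequence. Its limit $(a,p,g,q)$ satisfies (9) with $F=1$ and $\varepsilon=0$. By (11) it also satisfies $\Phi(a,p)\ge1$, which forces $a>0$.

Replacing $F=1$ by $\Phi(a,p)$ in the second matrix of (9) adds a nonnegative multiple of the all-ones matrix, so that matrix stays positive semidefinite. Dividing both matrices by $a^2$ shows that $(p/a,\,g/a,\,q/a^2)$ is feasible for $\kappa$. This contradicts $\kappa<\kappa_*$ and proves the claim.

In the cases not covered by the claim, $F\le\xi^2/\eta$. Theorem 3 then gives $f(S^+)\le C_0\xi^2$ with $C_0=\big(1+\sqrt{(\kappa+2)/\eta}\big)^2$. ∎

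**Proof of Theorem 1:** Theorem 4 and (6) give
$$\|\mathbf y_r^l\|^2\le(1-\eta)\|\mathbf y_r^{l-1}\|^2+(\eta+\kappa C_0)\|\mathbf w\|^2,$$
which is (i).

The residual decreases strictly until BSP stops, and $\mathcal F$ is finite, so BSP does stop. At the last iteration, the stopping rule and (i) give
$$\eta\|\mathbf y-\mathbf D\hat{\mathbf x}\|^2\le(\eta+\kappa C_0)\|\mathbf w\|^2 .$$
The triangle inequality and Lemma 1(b) now prove (iii). They also show that $\hat{\mathbf x}=\mathbf x$ when $\mathbf w=0$.

It remains to count iterations when $\mathbf w=0$. The passage from geometric decay to a linear count is known [1], [12]; here is a short version. Let $b_1\ge\dots\ge b_k>0$ be the squared norms of the nonzero blocks of $\mathbf x$. Put $t_i=\sum_{j\ge i}b_j$, with $t_{k+1}=0$.

Let $s$ be a nonempty subset sum of the $b_j$, and let $i$ be the largest index with $t_i\ge s$. Since $t_{i+1}<s$, the sum contains a term of index at most $i$, so $b_i\le s$. Hence $s\le t_i\le2s$.

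Since
$$\kappa^{-1}\|\mathbf x_{T\setminus T^l}\|^2\le\|\mathbf y_r^l\|^2\le\|\mathbf x_{T\setminus T^l}\|^2,$$
every nonzero value of $\|\mathbf y_r^l\|^2$ lies in one of the $k$ intervals $[t_i/(2\kappa),t_i]$. By (i), each interval contains at most $1+\eta^{-1}\ln(2\kappa)$ of these values. Once the residual is zero, the next iteration stops. This proves (ii). ∎

## 5. SHARPNESS AND EXAMPLES

### A) Sharpness of the constant

**Theorem 5.** For every $d\ge1$ there are an admissible family $\mathcal F$, a matrix with the PBRIP on $\mathcal F$ with constant $\vartheta_*$, and a signal $\mathbf x$ supported in a member of $\mathcal F$, such that BSP applied to $\mathbf y=\mathbf D\mathbf x$ returns $\hat{\mathbf x}\ne\mathbf x$ for some way of breaking ties.

**Proof:** It suffices to treat $d=1$. For larger $d$, use $\mathbf D\otimes\mathbf I_d$ and put the signal in the first coordinate of each block.

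*Parameters.* Let $\kappa=\kappa_*$ and let $(p,g,q)$ be feasible. Put $\nu=1-g$ and $t=(1-p)/\nu$. By Lemma 3, $0<g<p<\nu$ and $0<t<1$. Singularity of $\mathbf Q_1$ gives $tq=p\nu$.

Since $\mathbf Q_2$ is singular and positive semidefinite, it equals $(b+\gamma,\gamma)^T(b+\gamma,\gamma)$ for some real $b,\gamma$. Thus
$$\gamma^2=\Phi-2g^2-q,\qquad b\gamma=q-\nu g+g^2,\qquad b^2=(\kappa-1)q-\nu^2-g^2. \tag{13}$$
As $q=p\nu/t>\nu g$, we have $b\gamma>g^2$, and we may take $b,\gamma>0$.

Put $\omega^2=b^2+g^2$ and $\zeta=\gamma+(1-t)b$. From (13), $t\nu=1-p$ and $tq=p\nu$, we obtain
$$t^2\omega^2=(\kappa-1)p(1-p)-(1-p)^2,\qquad (1-t)(q-\nu g)=q-p+g^2 .$$
These two identities give, respectively, the two equalities in
$$t^2\omega^2=\Phi-p=\zeta\gamma+tg^2. \tag{14}$$
Since $b\zeta>b\gamma>tg^2$, it follows that $\zeta^2-t^2b^2=(1-t)(b\zeta-tg^2)>0$.

Define
$$\theta=\frac{\Phi-p}{\zeta(b+\gamma)},\qquad m=\frac{\theta b\zeta}{t}.$$
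Using (14) and $b+\gamma=\zeta+tb$, we find that $0<\theta<1$ and
$$m-g^2=\frac{\gamma(b\zeta-tg^2)}{t(b+\gamma)}>0,\qquad \theta b^2+m=\frac{tb}{\zeta}\,\omega^2<\omega^2,\qquad \theta\zeta^2+t^2m=\Phi-p. \tag{15}$$

*The matrix.* Take $\mathbf D$ as in Lemma 4, with
$$\mathbf n=\Big(\nu,\ \sqrt\theta\,b,\ \sqrt{1-\theta}\,b,\ g,\ \sqrt{m-g^2},\ \sqrt{\omega^2+g^2-m}\Big),$$
and let
$$\mathbf x=\Big(1,\ \sqrt\theta\,(b+\gamma),\ \sqrt{1-\theta}\,(b+\gamma),\ 0,\ 0,\ 0\Big).$$
The family consists of
$$T=\{1,2,3\},\qquad \Delta=\{2,3,4\},\qquad S=\{5,6\},\qquad S^+=\{3,6\}.$$
For these four sets, $\|\mathbf n_{W^c}\|^2$ equals $g^2+\omega^2$, $\nu^2+\omega^2$, $\nu^2+\omega^2$ and $\nu^2+\theta b^2+m$, respectively. Each value is at most $\nu^2+\omega^2=(\kappa-1)q$. By Lemma 4, all the projected Gram matrices have eigenvalues in $[1/\kappa_*,1]$. This is the PBRIP with constant $\vartheta_*$.

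*An iteration starting from $S$.* By (13), $\tau_S=1$. The squared residual is $2g^2+\gamma^2+q=\Phi$, and the correlations are
$$\big(g,\ \sqrt\theta\,\gamma,\ \sqrt{1-\theta}\,\gamma,\ -g,\ 0,\ 0\big).$$
Hence $\Delta$ is a maximizer in step 1, and we take $U=\{2,\dots,6\}$.

Since $\nu(1-t\nu)=tq$, we have $\tau_U=t$ and
$$\mathbf z=\big(\sqrt\theta\,\zeta,\ \sqrt{1-\theta}\,\zeta,\ -tg,\ -tn_5,\ -tn_6\big).$$
Keeping $S$ would discard energy $\zeta^2+t^2g^2>t^2\omega^2$. By (14) and (15), keeping $\Delta$ or $S^+$ discards exactly $t^2\omega^2$. So $S^+$ is a maximizer in step 3.

Finally, $\nu p+\theta b\zeta-tm=tq$ shows that $\tau_{S^+}=t$. The new squared residual is
$$p^2+(\Phi-p)+t^2q=\Phi .$$
BSP therefore stops and returns a vector supported in $S$, which is not $\mathbf x$.

*Initialization.* Adjoin columns 7 and 8, orthogonal to the first six, with Gram matrix $\begin{bmatrix}0.6&0.2\\0.2&0.6\end{bmatrix}$. Add the index 7 to all four members and the index 8 to $S$ only. Set $x_7=H$ and $x_8=0$.

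The initial correlation at index 8 is $0.2H$, so $T^0=S$ for large $H$. All later correlations vanish at 7 and 8, and $(z_7,z_8)=(H,0)$. The iteration above is therefore unchanged. The only new projected eigenvalue is $0.6-0.2^2/0.6=8/15$, which lies in $[1/\kappa_*,1]$.

*Admissibility.* Condition (1) needs checking only for three distinct members. Consider the intersection of one member with the union of two others.

- For $T$, it lies in $\Delta$ if $\Delta$ is one of the two, and in $S^+$ otherwise.
- For $\Delta$, it lies in $T$ if $T$ is one of the two, and in $S^+$ otherwise.
- For $S$, it lies in $S^+$ if $S^+$ is one of the two, and in $T$ otherwise.
- For $S^+$, it equals $S^+$ if $S$ is one of the two, and lies in $T$ otherwise.

In each case the member named is contained in the union. ∎

**Remark. (Plain block sparsity)** No constant larger than $2-\sqrt2$ can replace $\vartheta_*$ for all the families $\mathcal F_K$.

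To see this, let $K=2k\ge4$ and $d=1$. Take an index $0$ and disjoint sets $I_1,I_2,I_3,I_4$ of sizes $k-1,\,k,\,k,\,2k-1$. In Lemma 4, let $q=\sqrt2(k-1)$, and let $n_i$ equal $0$ at index $0$, $\sqrt2$ on $I_1$, and $1$ elsewhere. Let $x_0=H$, let $x_i=n_i+1$ on $I_1\cup I_2$, and let $x_i=0$ elsewhere.

For $S=\{0\}\cup I_4$ and $U=S\cup I_2\cup I_3$, we have $\tau_S=\tau_U=1$. All correlations outside $S$ are then $\pm1$, and so are all entries of $\mathbf z$ other than $z_0$. For large $H$, BSP may therefore select $I_2\cup I_3$, prune back to $S$, and stop. Adding $\epsilon>0$ times column $0$ to each column in $I_4$ preserves this behavior and makes $T^0=S$ for large $H$.

Every $K$-set $W$ has $\|\mathbf n_{W^c}\|^2\le4k-2$. Let $\epsilon\to0$ and then $k\to\infty$. The resulting bound on the ratio of projected eigenvalues tends to $1+2\sqrt2$, which corresponds to $\vartheta=2-\sqrt2$.

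### B) Matrices outside the reach of the block RIP

Call $\mathbf Z\in\mathbb R^{L\times N}$ *balanced* if the following holds. For every $K$-set $W$ and every $\mathbf v$ supported on at most $2K$ other blocks, some $\mathbf v'$ supported in $W$ satisfies
$$\mathbf Z(\mathbf v+\mathbf v')=0,\qquad \|\mathbf v'\|^2\le2.2\,\|\mathbf v\|^2. \tag{16}$$
This condition concerns only the kernel of $\mathbf Z$ and places no limit on its norm.

**Theorem 6.** Let $M\ge3K$ and let $\mathbf Z$ be a fixed balanced matrix. Let $\mathbf D_0$ have independent entries with mean zero, variance one and subgaussian norm at most $\sigma$. There are $C_1,c_1>0$, depending only on $\sigma$, such that if
$$L\ge C_1\big(Kd+K\ln(eM/K)\big),$$
then with probability at least $1-e^{-c_1L}$ the matrix $\mathbf D=\mathbf D_0+\mathbf Z$ has the PBRIP on $\mathcal F_K$ with constant $0.55$. On this event, BSP recovers every block $K$-sparse signal from its noiseless measurements.

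**Proof:** By (16), any $K$ blocks of $\mathbf Z$ span its range, so $\operatorname{rank}\mathbf Z\le Kd$. Let $\boldsymbol\Pi$ be the orthogonal projector onto that range.

For fixed unit vectors $\mathbf u,\mathbf v$, Bernstein's and Hoeffding's inequalities [13, Ch. 2] bound the probability of each of the events
$$\big|\|\mathbf D_0\mathbf v\|^2-L\big|>0.01L,\qquad |\mathbf u^T\mathbf D_0\mathbf v|>0.05\sqrt L$$
by $2e^{-c_2L}$, where $c_2>0$ depends only on $\sigma$. The unit sphere of $\mathbb R^n$ has a $1/4$-net of at most $9^n$ points. Restricting a quadratic or bilinear form to such nets loses at most a factor of two in its norm [13, Ch. 4].

Take a union bound over at most $(eM/K)^{3K}$ supports, a net for each support, and a net in the range of $\mathbf Z$. With the stated probability, all block $3K$-sparse $\mathbf v$ then satisfy
$$0.98L\|\mathbf v\|^2\le\|\mathbf D_0\mathbf v\|^2\le1.02L\|\mathbf v\|^2,\qquad \|\boldsymbol\Pi\mathbf D_0\mathbf v\|^2\le0.01L\|\mathbf v\|^2. \tag{17}$$

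Now let $W$ and $\mathbf v$ be as in (16). For every $\mathbf v'$ supported in $W$,
$$\|\mathbf D(\mathbf v+\mathbf v')\|^2\ge\|(\mathbf I-\boldsymbol\Pi)\mathbf D_0(\mathbf v+\mathbf v')\|^2\ge0.97L\|\mathbf v\|^2 .$$
For the particular $\mathbf v'$ of (16), the left side is at most $1.02\cdot3.2\,L\|\mathbf v\|^2$. Its minimum over $\mathbf v'$ is $\|\mathbf P_W^\perp\mathbf D\mathbf v\|^2$. Since $1.02\cdot3.2/0.97<1.55/0.45$, inequality (3) holds with $\vartheta=0.55$.

By (17), $(\mathbf I-\boldsymbol\Pi)\mathbf D_W$ is injective, so $\mathbf D_W$ has full column rank. Theorem 1 completes the proof. ∎

**Example 1. (A common mean)** Suppose that all $M$ column blocks of $\mathbf Z$ are equal. Put $\mathbf v'[j]=-K^{-1}\sum_i\mathbf v[i]$ for $j\in W$. Then $\mathbf Z(\mathbf v+\mathbf v')=0$, and $\|\mathbf v'\|^2\le2\|\mathbf v\|^2$ by the Cauchy–Schwarz inequality. Theorem 6 therefore applies to $\mathbf Z=\mu\mathbf 1\mathbf 1^T$ for every $\mu$. Up to a factor of two, this includes the matrix of independent fair zeros and ones.

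The ordinary block RIP does not explain this. On the event (17), a constant unit vector on $3K$ blocks has $\|\mathbf D\mathbf v\|\ge(|\mu|\sqrt{3Kd}-1.01)\sqrt L$. A unit vector on the same blocks with zero sum has $\|\mathbf D\mathbf v\|\le1.01\sqrt L$. So even under the best rescaling of $\mathbf D$, the constant $\delta_{3K}$ tends to one as $\mu^2Kd\to\infty$.

The idealized Gram matrix $\mathbf I+\beta\mathbf 1\mathbf 1^T$ shows why the value $1/2$ matters. Projecting out $K$ blocks leaves $\mathbf I+\frac{\beta}{1+\beta Kd}\mathbf 1\mathbf 1^T$. On $2K$ blocks, its condition number tends to $3$ as $\beta\to\infty$, which corresponds to $\vartheta=1/2$. Thus even a projected version of the bound $0.4859$ would miss this case.

**Example 2. (Strong factors and long blocks)** Let $\mathbf Z=\mathbf Y\boldsymbol\Psi^T$, where $\boldsymbol\Psi$ is an $N\times r$ standard Gaussian matrix and $\mathbf Y$ is arbitrary, the pair being independent of $\mathbf D_0$. Suppose that $r\le10^{-4}Kd$ and $d\ge C_2\ln(eM/K)$, with $C_2$ a sufficiently large absolute constant.

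For $n\ge r$, the singular values of an $n\times r$ standard Gaussian matrix lie within $\sqrt r+s$ of $\sqrt n$, except with probability at most $2e^{-s^2/2}$ [14]. Apply this with $s=0.01\sqrt{Kd}$ to the row submatrices $\boldsymbol\Psi_I$ for all sets $I$ of $K$ or $2K$ blocks. With probability at least $1-e^{-c_3Kd}$, where $c_3>0$ is absolute, the choice $\mathbf v'=-(\boldsymbol\Psi_W^T)^\dagger\boldsymbol\Psi^T\mathbf v$ then satisfies (16), because
$$\Big(\frac{\sqrt2+0.02}{0.98}\Big)^2<2.2 .$$
Hence, for long blocks, BSP tolerates a number of randomly oriented factors proportional to $Kd$, whatever their strength.

## 6. CONCLUSION

BSP recovers block-sparse signals under an isometry condition imposed only after a candidate support has been projected out. The threshold $\vartheta_*=0.552\ldots$ exceeds the constants $0.1672$ and $0.4859$ obtained under the ordinary RIP in [5] and [3], and it is large enough to cover subgaussian matrices with any common mean. With arbitrary tie-breaking, it is exact over all admissible support families. For plain block sparsity, the exact projected threshold lies in $[\vartheta_*,\,2-\sqrt2]$ and remains to be determined.

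## APPENDIX A. PROOF OF LEMMA 1

(a) This observation is standard. The quantity $\|\mathbf P_W^\perp\mathbf D\mathbf v\|$ is the minimum of $\|\mathbf D(\mathbf v+\mathbf v')\|$ over $\mathbf v'$ supported in $W$. The choice $\mathbf v'=0$ gives the upper bound in (3). The lower bound follows from (2) and $\|\mathbf v+\mathbf v'\|\ge\|\mathbf v\|$. Full column rank follows from $\delta<1$.

(b) Suppose that $\mathbf v$ is supported in $\Lambda$ and $\mathbf D\mathbf v=0$. For a member $W\subseteq\Lambda$, inequality (3) gives $\mathbf v_{\Lambda\setminus W}=0$. Full column rank of $\mathbf D_W$ then gives $\mathbf v=0$.

For the last assertion, cover the support of $\mathbf v$ by disjoint $K$-sets $W_1,W_2$. Projecting out each in turn gives $c\|\mathbf D\mathbf v\|^2\ge(1-\vartheta)\|\mathbf v_{W_i}\|^2$ for $i=1,2$. Averaging these two inequalities proves the claim. ∎

## APPENDIX B. PROOF OF LEMMA 2

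Each eigenvalue $\lambda$ satisfies $\lambda^2\le\lambda$ and $(\kappa\lambda-1)(1-\lambda)\ge0$. Expanding $\mathbf v$ in an orthonormal eigenbasis gives (4) and (5). ∎

## APPENDIX C. PROOF OF LEMMA 3

*Attainment.* Feasibility implies $0\le p\le1$, $q\ge0$ and $2g^2+q\le\Phi\le\kappa+1$. So the feasible triples are bounded when $\kappa$ is bounded. Increasing $\kappa$ does not decrease $\Phi$ or $\kappa q$, and hence adds a positive semidefinite matrix to $\mathbf Q_2$. The set of $\kappa$ having a feasible triple is therefore a closed half-line, provided it is nonempty.

*Upper bound.* Take $\kappa=3.474$ and $(p,g,q)=(0.492,\,0.345,\,0.4156)$. Then
$$\mathbf Q_1=\begin{bmatrix}0.249936&0.32226\\0.32226&0.4156\end{bmatrix},\qquad
\mathbf Q_2=\begin{bmatrix}1.296072064&0.507277664\\0.507277664&0.198627664\end{bmatrix}.$$
Their determinants exceed $2\cdot10^{-5}$ and $10^{-4}$, respectively. Hence $\kappa_*\le3.474$.

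*Lower bound and localization.* Let a triple be feasible for some $\kappa\in[3.47,3.474]$. Put $j=0.39$, $s=0.775$ and $\lambda=0.785$. Then
$$\begin{aligned}0&\le(j,-1)\mathbf Q_2(j,-1)^T+\lambda(1,-s)\mathbf Q_1(1,-s)^T\\
&=(1-j)^2\Phi-j^2+2jg-2g^2+\lambda p(1-2s-p+2sg)+(\kappa j^2+\lambda s^2-1)q .\end{aligned}$$
The coefficient of $q$ is negative, because $3.474j^2+\lambda s^2<0.9999$. Drop that term and complete the square in $g$. This gives
$$2\Big(g-\frac{j+\lambda sp}{2}\Big)^2+\alpha p^2-\beta p+0.44815\le0.3721(\kappa-3.47)\,p(1-p),$$
where
$$\alpha=3.47(1-j)^2+\lambda-\tfrac12\lambda^2s^2=1.8911269\ldots,$$
$$\beta=5.47(1-j)^2+\lambda(1-2s)+j\lambda s=1.84090325 .$$
Here $\beta^2/(4\alpha)<0.44801$ and $p_0=\beta/(2\alpha)=0.4867\ldots$. Therefore
$$2(g-0.195-0.3041875\,p)^2+\alpha(p-p_0)^2+0.00014<0.094(\kappa-3.47).$$
This is impossible for $\kappa=3.47$, so $\kappa_*>3.47$.

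For $\kappa=\kappa_*$, the two square terms add up to less than $0.00024$. Hence $|p-p_0|<0.012$ and $|g-0.195-0.3041875p|<0.011$. These bounds give $0.47<p<0.5$ and $0.32<g<0.36$.

*Singularity.* Let $\kappa=\kappa_*$. No feasible triple has $\mathbf Q_2\succ0$, since it would remain feasible for a slightly smaller $\kappa$.

From $\mathbf Q_1\succeq0$ we get $q\ge p(1-g)^2/(1-p)>0.36$. Thus
$$(1,-1)\mathbf Q_2(1,-1)^T=(\kappa-1)q-(1-g)^2-g^2>0.88-0.57>0. \tag{C.1}$$
Suppose that $\mathbf Q_1\succ0$, and increase $p$ slightly. Then $\mathbf Q_1$ stays positive definite. Also $\Phi$ strictly increases, because $p<1/2$, so a positive multiple of the all-ones matrix is added to $\mathbf Q_2$. By (C.1), the new $\mathbf Q_2$ is positive definite, which we have just excluded. Hence both matrices are singular. ∎

## APPENDIX D. PROOF OF LEMMA 4

Put $\mathbf G=\mathbf D^T\mathbf D$, $\mathbf v=(\mathbf x-\tau\mathbf n)_{W^c}$ and $\mathbf z=(\mathbf x-\tau\mathbf n)_W$. The equation for $\tau$ says that $\langle\mathbf n,\mathbf v\rangle=\tau q$. Hence
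$$\mathbf G^{-1}\mathbf v=\mathbf v+\tau\mathbf n=\mathbf x-\mathbf z .$$
Thus $\mathbf D^T(\mathbf y-\mathbf D\mathbf z)=\mathbf v$, which vanishes on $W$. These are the normal equations, so $\mathbf z=\mathbf D_W^\dagger\mathbf y$ and $\mathbf D^T\mathbf P_W^\perp\mathbf y=\mathbf v$. It follows that
$$\|\mathbf P_W^\perp\mathbf y\|^2=\langle\mathbf x,\mathbf v\rangle=\|\mathbf v\|^2+\tau^2q .$$

Finally, $\mathbf D_{W^c}^T\mathbf P_W^\perp\mathbf D_{W^c}$ is a Schur complement of $\mathbf G$. Its inverse is the principal submatrix $\mathbf I+\mathbf n_{W^c}\mathbf n_{W^c}^T/q$ of $\mathbf G^{-1}$, which gives the eigenvalue bounds. ∎
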